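# The Value of Order Information in Clustering Multivariate Ordinal Data

Claude

*Autonomous unpublished manuscript*

**Contents.** 1 Introduction · 2 Method · 3 Comparison with non-ordinal methods · 4 Conclusion · A Generic proofs · B Ordinal model proofs · C Comparison proofs

**Abstract**

We measure how much the order of the categories helps to cluster ordinal data. We consider $n$ individuals from $K$ latent classes who answer $d$ items, with $n/d$ tending to a positive constant. Category frequencies are bounded below and each item is weakly informative. On each item the classes have monotone likelihood ratios, of unknown shape and direction. We give each item an explicit *ordinal dimension* $\kappa_j$ and write $\Delta^2$ for the total chi-square separation of the classes. A spectral algorithm without tuning parameters clusters better than chance when $n\Delta^4$ exceeds $(K-1)^2\sum_j\kappa_j$. Below this threshold, no statistic of degree $o(n)$ separates the worst-case mixtures from a single class. For two balanced classes, no method at all succeeds in the worst case below it, provided that all $\kappa_j\le3$ or that $n/d$ is below an explicit bound. With two balanced classes and $m$ equiprobable categories, the threshold is $d(\log m+O(1))$. The exact worst-case threshold is $d(m-1)$ for the best method that ignores the order, and $d(m+1)^2/9$ for principal component analysis of the integer scores.

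**Keywords:** Ordinal data, Clustering, Latent class model, Spectral method, Phase transition

## 1 Introduction

Ordinal answers are usually clustered in one of three ways. They are replaced by integers and given to a numerical method, they are treated as unordered labels, or they are described by a mixture of ordinal distributions. The third approach includes mixtures of the regression models reviewed by Agresti [2010], the Binary Ordinal Search (BOS) model of Biernacki and Jacques [2016], and the Globally Ordered Data (GOD) model of Michel et al. [2024].

Michel et al. [2024] ask whether ordinal methods gain enough over the others to be used by default, and their experiments give mixed answers. A simulation cannot settle this question, because each method is favored by data drawn from its own model. One needs to know what can be achieved from the order alone, and what is lost when it is ignored or replaced by distances.

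For Gaussian mixtures in high dimension, the separation needed for clustering is governed by the spectral transition of Baik et al. [2005] and Paul [2007]. Lower bounds come from the second moment method [Banks et al., 2018, El Alaoui and Jordan, 2018]. When the noise is not Gaussian but its law is known, the data should first be transformed by the score function [Perry et al., 2018]. For an ordinal item, that function is an unknown monotone function which changes from item to item. In the regime where the transition takes place, the sample is too small to estimate it consistently, even if the labels are given.

The closest results on unknown monotone effects concern a single test. Abelson and Tukey [1963] found the scores with the best worst-case correlation with a monotone trend. Wei et al. [2019] showed that the squared testing radius of the monotone cone in $\mathbb R^m$ is of order $\sqrt{\log m}$. In data analysis, optimal scaling [Gifi, 1990], cumulative correspondence analysis [Beh et al., 2011] and ridge-regularized correspondence analysis [Takane and Hwang, 2006] are relatives of the algorithm below. We know of no sharp clustering threshold under an order restriction.

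In this paper, we obtain such a threshold for latent class models with monotone likelihood ratios, in the regime of many weak items defined in section 2.1. Each item enters through one number, computed from its cumulative logits. We give a spectral algorithm that reaches the threshold for any number of classes. We prove that the threshold cannot be improved by low-degree statistics. For two balanced classes, and under an explicit condition, it cannot be improved by any method. This condition holds for every ratio $n/d$ when the items have at most eight equiprobable categories. We then compute the thresholds of order-blind methods and of principal component analysis (PCA) on fixed scores, which is the spectral relaxation of K-Means.

## 2 Method

We state the results here. The proofs are in appendices A and B.

### 2.1 Notations and goal

The labels $z_1,\dots,z_n$ are independent, with $\Pr(z_i=k)=\alpha_k>0$ for $1\le k\le K$, where $K\ge2$. Item $j$ has $m_j\ge2$ categories. Given the labels, the answers $X_{ij}\in\{1,\dots,m_j\}$ are independent, and $X_{ij}$ has law $p_{jk}$ when $z_i=k$. The marginal law of item $j$ is $p_j=\sum_k\alpha_kp_{jk}$.

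Let $\mathcal H_j$ be the space of functions with mean zero under $p_j$, with the inner product of $L^2(p_j)$. We define the *contrasts* and the *separation* by

$$\theta_{jk}=\frac{p_{jk}}{p_j}-1\in\mathcal H_j,\qquad \Delta^2=\sum_{j=1}^d\sum_{k=1}^K\alpha_k\|\theta_{jk}\|^2 .$$

Thus $\Delta^2$ is the sum over the items of Pearson's mean square contingency between answer and class. It does not depend on any coding of the categories.

**Definition 1** (Regime). *Throughout the paper, $n\to\infty$ and $n/d\to\gamma\in(0,\infty)$. The number $K$ and the weights $\alpha$ are fixed, and $p_j(x)\ge p_0$ for a fixed $p_0>0$. The items are weak: $\delta:=\max_{j,k}\|\theta_{jk}\|\to0$.*

The letter $\varepsilon$ denotes a fixed number in $(0,1)$. The constants $c,C>0$ may depend on $\gamma,K,\alpha,p_0,\varepsilon$. We write "w.h.p." for "with probability tending to one".

**Definition 2** (Ordered mixture). *A mixture is ordered if $x\mapsto p_{jk}(x)/p_{jl}(x)$ is monotone for all $j,k,l$. The direction may depend on $j,k,l$.*

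This assumption uses only the order of the categories. It holds for adjacent-category and ordered stereotype models. It also holds for cumulative logit and probit models in which the classes differ by a shift.

**Definition 3** (Overlap). *A clustering method, possibly randomized, returns a vector $\hat u\in\mathbb R^n$ with $|\hat u|\le1$. Let $\Pi_z$ be the orthogonal projector on the vectors that sum to zero and are constant on each class. The overlap is $\operatorname{ov}(\hat u)=|\Pi_z\hat u|^2$. The method succeeds if $\operatorname{ov}(\hat u)\ge c$ w.h.p. for some $c>0$. It fails if $\mathbb E\operatorname{ov}(\hat u)\to0$.*

A split of the sample into two groups is coded by entries $\pm n^{-1/2}$. A successful vector can be rounded to a successful split (appendix A.2). For two balanced classes, success therefore means an accuracy bounded away from $1/2$.

### 2.2 Ordinal dimension of an item

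We consider one item and drop the index $j$. For $1\le a\le m-1$, let

$$F_a=\sum_{x\le a}p(x),\qquad \ell_a=\log\frac{F_a}{1-F_a},\qquad e_a(x)=\frac{\mathbb 1\{x>a\}-(1-F_a)}{\sqrt{F_a(1-F_a)}} .$$

The vector $(e_a(x))_a$ is the Heaviside vector of the GOD model, standardized. The $e_a$ form a basis of $\mathcal H$. For $a\le b$, the two indicators have covariance $F_a(1-F_b)$, so

$$\Sigma_{ab}:=\langle e_a,e_b\rangle=e^{-|\ell_a-\ell_b|/2}. \tag{1}$$

**Definition 4** (Ordinal dimension). *Let $t_a=\tanh\frac{\ell_{a+1}-\ell_a}{2}$ for $1\le a\le m-2$, and $t_0=t_{m-1}=1$. We define*

$$w_a=\frac{t_{a-1}+t_a}{2},\qquad \kappa=\sum_{a=1}^{m-1}w_a=1+\sum_{a=1}^{m-2}t_a,\qquad A\theta=\sum_{a=1}^{m-1}w_a\langle e_a,\theta\rangle e_a .$$

The number $\kappa$ is the *magnitude* of the set $\{\ell_a\}\subset\mathbb R$. The formula for the weights of such a set is due to Leinster and Willerton [2013]. Its role in clustering comes from the following properties.

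**Theorem 1** (Ordinal dimension).

1. *$\operatorname{tr}A=\operatorname{tr}A^2=\kappa$.*
2. *$\langle\theta,A\theta\rangle\ge\|\theta\|^2$ for every monotone $\theta\in\mathcal H$.*
3. *If $T,T'$ are independent with law $(w_a/\kappa)_a$, then $\mathbb E\langle e_T,e_{T'}\rangle^2=1/\kappa$.*
4. *$\kappa\le\min\{m-1,\ 1+(\ell_{m-1}-\ell_1)/2\}$. For equiprobable categories,*
$$\kappa=1+\sum_{a=1}^{m-2}\frac{m}{m+2a(m-1-a)}=\log m+O(1).$$

The first two properties say that $A$ keeps every monotone signal while admitting only $\kappa$ dimensions of noise. The third provides a random monotone signal that is spread over $\kappa$ dimensions. The agreement of these two numbers makes the threshold sharp.

### 2.3 Spectral algorithm

We write $\kappa_+=\sum_j\kappa_j$ and $\tau=\sqrt{n/\kappa_+}$.

**Algorithm 1** Ordinal spectral clustering

1. Remove the unobserved categories. From the empirical marginals, compute $\hat e_{ja}$, $\hat\Sigma_j$, $\hat w_{ja}$ and $\hat\tau$.
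2. For each item, form the $n\times(m_j-1)$ matrix $\hat H_j=(\hat e_{ja}(X_{ij}))_{i,a}$.
3. Return the largest eigenvalue $\hat\lambda$ and a corresponding unit eigenvector $\hat u$ of
$$\hat\Gamma=\frac1n\sum_{j=1}^d\hat H_j\Big(\hat\Sigma_j+\operatorname{diag}_a\frac1{\hat\tau\,\hat w_{ja}}\Big)^{-1}\hat H_j^{\top}.$$

Without the diagonal term, this is multiple correspondence analysis (MCA). The algorithm uses neither $K$ nor $\Delta$. Once the small matrices are inverted, a product by $\hat\Gamma$ costs $O(n\sum_jm_j)$ operations.

**Theorem 2** (Clustering above the threshold). *Algorithm 1 succeeds on every sequence of ordered mixtures such that*

$$n\Delta^4\ge(1+\varepsilon)(K-1)^2\kappa_+ .$$

*In that case $\hat\lambda\ge1+1/\tau+c$ w.h.p. If $\Delta=0$, then $\hat\lambda\le1+1/\tau+o_P(1)$.*

The eigenvalue thus detects whether there is more than one class. For a mixture that is not ordered, the same conclusion holds with $\Delta^2$ replaced by $\sum_{j,k}\alpha_k\langle\theta_{jk},A_j\theta_{jk}\rangle$. In this form the guarantee covers BOS and GOD mixtures in our regime, which we do not claim to be ordered.

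### 2.4 Optimality

In the lower bounds, the method may know the marginals and $\Delta$. The *null model* has the same marginals and $\Delta=0$. We write $\mathbb E_0$ for expectation under it.

**Theorem 3** (Impossibility below the threshold). *Consider two balanced classes. Prescribe marginals and a separation such that $n\Delta^4\le(1-\varepsilon)\kappa_+$, and assume that*

$$n\,\kappa_j(\kappa_j-3)\le2\kappa_+\quad\text{for all }j. \tag{2}$$

*Then every method fails on some sequence of ordered mixtures with these marginals and this separation. Moreover, every test of the null model whose level tends to zero has power tending to zero on some such sequence.*

When all items have the same marginal, (2) reads $(\kappa-3)n\le2d$. It holds for every ratio $n/d$ if $\kappa\le3$. This includes all marginals on at most four categories, and the uniform marginals on at most eight ($\kappa\approx2.87$ for $m=8$).

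The next two results do not need (2). A statistic has *degree at most $D$* if it is a sum of functions that each depend on at most $D$ answers. Bounds on such statistics are a standard form of evidence for computational hardness [Hopkins, 2018, Kunisky et al., 2022].

**Theorem 4** (Low-degree barrier). *Let $K$ and $\alpha$ be arbitrary. Prescribe marginals and a separation such that $n\Delta^4\le(1-\varepsilon)(K-1)^2\kappa_+$. There is a prior on ordered mixtures with these marginals and this separation for which the following holds. If $D=o(n)$, then for large $n$ every statistic $f$ of degree at most $D$ satisfies*

$$|\mathbb Ef-\mathbb E_0f|\le C\sqrt{\operatorname{Var}_0f},$$

*where $\mathbb E$ averages over the prior and the data.*

**Theorem 5** (Order of magnitude for all scales). *There is an absolute constant $c_0>0$ with the following property. For two balanced classes and any marginal common to all items, every method fails on some sequence of ordered mixtures with*

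$$n\Delta^4\ge c_0\min(1,d/n)\,d\kappa .$$

The constant $c_0$ does not depend on $m$. At any given ratio $n/d$, the factor $\log m$ is therefore necessary for equiprobable categories.

## 3 Comparison with non-ordinal methods

The proofs of this section are in appendix C.

### 3.1 Treating the data as nominal

A method is *order-blind* if the law of its output is unchanged when the categories of each item are relabeled by arbitrary permutations. MCA and the unrestricted latent class model are of this kind.

**Theorem 6** (Order-blind methods). *MCA succeeds on every sequence of mixtures with*

$$n\Delta^4\ge(1+\varepsilon)(K-1)^2\sum_j(m_j-1).$$

*Conversely, consider two balanced classes and $m$ equiprobable categories. If $n\Delta^4\le(1-\varepsilon)d(m-1)$, every order-blind method fails on some sequence of ordered mixtures with separation $\Delta^2$.*

### 3.2 Treating the data as numerical

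Suppose that all items have the same fixed marginal. Let $f\in\mathcal H$ be fixed nondecreasing scores with $\|f\|=1$, and let $r=\min_a\langle f,e_a\rangle>0$. *PCA on the scores $f$* returns the top left singular vector of the column-centered matrix $(f(X_{ij}))_{i,j}$.

**Theorem 7** (Fixed scores). *Consider two balanced classes. PCA on the scores $f$ succeeds on every sequence of ordered mixtures with $n\Delta^4\ge(1+\varepsilon)d/r^4$. If $n\Delta^4\le(1-\varepsilon)d/r^4$, it fails on some sequence of ordered mixtures with separation $\Delta^2$.*

*For integer scores and equiprobable categories, $r^{-2}=(m+1)/3$. For any marginal, the smallest value of $r^{-2}$ is $1+\sum_{a=1}^{m-2}\tanh\frac{\ell_{a+1}-\ell_a}{4}$.*

The scores that attain this minimum are the maximin scores of Abelson and Tukey [1963].

| Method | $m=3$ | $m=5$ | $m=7$ | $m=11$ | Large $m$ |
|---|---|---|---|---|---|
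| Algorithm 1 | 1.6 | 2.3 | 2.7 | 3.2 | $\sim\log m$ |
| PCA, best fixed scores | 1.8 | 2.8 | 3.6 | 4.6 | $\sim\frac14\log^2m$ |
| Best order-blind method | 2 | 4 | 6 | 10 | $m-1$ |
| PCA, integer scores | 1.8 | 4 | 7.1 | 16 | $(m+1)^2/9$ |

Table 1: Value of $n\Delta^4/d$ above which success is guaranteed on all ordered mixtures, for two balanced classes and equiprobable categories. The entries are computed from the formulas. At given $d$ and $\Delta$, they are proportional to sample sizes.

With more than five categories, PCA on integer scores has a worse guarantee than ignoring the order altogether.

### 3.3 Weakening the order assumption

One could assume only that the classes are stochastically ordered on each item. The gain then disappears.

**Theorem 8** (Stochastic order). *Theorems 3 and 4 remain true if ordered mixtures are replaced by mixtures whose laws $p_{j1},\dots,p_{jK}$ are pairwise stochastically ordered for each $j$, and $\kappa_j$ is replaced by $m_j-1$ everywhere, including in (2).*

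By Theorem 6, MCA reaches this threshold without using the order.

## 4 Conclusion

With many weak items and monotone likelihood ratios, an ordinal item costs $\kappa$ dimensions where a nominal item costs $m-1$. Algorithm 1 realizes this gain without a parametric model or an initialization. Its threshold is optimal among low-degree statistics, and among all methods for two balanced classes under (2).

These are worst-case comparisons. If the contrasts happen to be linear in the category number, integer scores are well suited to them. Theorem 7 concerns the spectral relaxation of K-Means, and we have not analyzed the exact K-Means optimum. We also leave open the exact threshold for unrestricted computation when (2) does not hold, when the classes are unbalanced, or when $K\ge3$.

## A Generic proofs

For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. We use Gaussian concentration and the inequalities of Hoeffding, Bernstein and Hanson–Wright in their standard forms [Vershynin, 2018].

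### A.1 Gaussian matrices

The first lemma is the usual Chevet–Gordon comparison.

**Lemma 1** (Comparison). *Let $G$ be a standard Gaussian matrix, and $g,h$ independent standard Gaussian vectors. On any compact set of pairs $(u,v)$ with $|u|=1$, and for any continuous $\varphi$,*

$$\mathbb E\max\big(u^\top Gv+\varphi(u,v)\big)\le\mathbb E\max\big(|v|\langle g,u\rangle+\langle h,v\rangle+\varphi(u,v)\big).$$

*Proof.* The two processes have the same means. The variance of an increment of the second exceeds that of the first by

$$(|v|-|v'|)^2+2(1-\langle u,u'\rangle)(|v||v'|-\langle v,v'\rangle)\ge0.$$

The Sudakov–Fernique inequality [Adler and Taylor, 2007] gives the result. □

**Lemma 2** (Edge and outlier). *Let $A$ be a diagonal $N\times N$ matrix, with $N\asymp n$ and entries in a fixed compact subset of $(0,\infty)$. Set*

$$\tau=\sqrt{n/\operatorname{tr}A^2},\qquad W=\tau A(I+\tau A)^{-1},\qquad\lambda_0=1+\frac{\tau\operatorname{tr}A}{n}. \tag{3}$$

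*Let $G$ be a standard Gaussian $n'\times N$ matrix, with $0\le n-n'=O(1)$.*

1. *$\|GW^{1/2}\|^2/n\le\lambda_0+o_P(1)$.*
2. *Let $s\in\mathbb R^N$ satisfy $|s|^2=O(n)$, $|s|_\infty^2=o(n)$ and $\tau s^\top As\ge(1+\varepsilon)n$. Let $y=s+g$, with $g$ standard Gaussian and independent of $G$. Then w.h.p.*
$$\|W^{1/2}(G^\top G+yy^\top)W^{1/2}\|/n\ge\lambda_0+c.$$

*Proof.* *Part 1.* The norm is the maximum of $u^\top Gv$ over $|u|=1$ and $v^\top W^{-1}v=|v|^2+v^\top(\tau A)^{-1}v\le1$. By Lemma 1 and Cauchy–Schwarz, its mean is at most

$$\mathbb E\sqrt{|g|^2+\tau h^\top Ah}\le\sqrt{n\lambda_0}.$$

The norm is a 1-Lipschitz function of $G$, so it concentrates.

*Part 2.* Fix a small $\eta>0$ and let $\lambda=\lambda_0+\eta$. The event $\mathcal E=\{\|GW^{1/2}\|^2/n\le\lambda_0+\eta/2\}$ holds w.h.p. On it, the matrices

$$R=\Big(\lambda W^{-1}-\frac{G^\top G}n\Big)^{-1},\qquad Q=\Big(I-\frac{GWG^\top}{n\lambda}\Big)^{-1}$$

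are positive definite, with norm $O(1/\eta)$. Put $b=\operatorname{tr}Q/n$ and $x=\lambda/b$. Since $b\ge n'/n$, the number $x$ is bounded independently of $\eta$.

*Diagonal entries of $R$.* Let $g_a$ be column $a$ of $G$, and define $Q^{(a)}$ like $Q$ with that column removed. The Schur and Woodbury formulas give

$$1/R_{aa}=\lambda/W_a-g_a^\top Q^{(a)}g_a/n .$$

The matrix $Q^{(a)}$ is independent of $g_a$. Its norm is $O(1/\eta)$ on an event that contains $\mathcal E$ and is also independent of $g_a$. On $\mathcal E$, the difference $Q-Q^{(a)}$ has rank at most one, hence trace $O(1/\eta)$. Hanson–Wright and a union bound give $1/R_{aa}=\lambda/W_a-b+o_P(1)$, uniformly in $a$. Since $1/R_{aa}\ge c\eta$, we have $x>\max_aW_a$ w.h.p., and

$$R_{aa}=\frac x\lambda\,\frac{W_a}{x-W_a}+o_P(1)\quad\text{uniformly in }a. \tag{4}$$

*Location of $x$.* The matrices $GWG^\top$ and $W^{1/2}G^\top GW^{1/2}$ have the same nonzero eigenvalues. Therefore $\sum_a(\lambda R_{aa}/W_a-1)=nb-n'$. Inserting (4) and multiplying by $x/n$ gives

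$$\lambda=\psi(x)+o_P(1),\qquad\psi(x):=x\Big(1+\frac1n\sum_a\frac{W_a}{x-W_a}\Big).$$

We have $W_a/(1-W_a)=\tau A_a$ and $\sum_a(\tau A_a)^2=n$. It follows that $\psi(1)=\lambda_0$ and

$$\psi(x)-\psi(1)=\frac{(x-1)^2}n\sum_a\frac{(\tau A_a)^2}{x-W_a}\ge\frac{(x-1)^2}x .$$

Hence $|x-1|\le C\sqrt\eta$ w.h.p. Since $1-W_a\ge c$, equation (4) becomes

$$R_{aa}=\tau A_a/\lambda_0+O(\sqrt\eta)+o_P(1).$$

*Off-diagonal entries.* Multiplying the columns of $G$ by signs preserves its law and the event $\mathcal E$. It multiplies $R_{aa'}$ by the product of two of these signs. Therefore

$$\mathbb E\Big[\mathbb 1_{\mathcal E}\Big(\sum_{a\ne a'}y_ay_{a'}R_{aa'}\Big)^2\Bigm|y\Big]=2\sum_{a\ne a'}y_a^2y_{a'}^2\,\mathbb E[\mathbb 1_{\mathcal E}R_{aa'}^2]\le\frac C{\eta^2}|y|_\infty^2|y|^2=o_P(n^2).$$

*Conclusion.* We have $\tau y^\top Ay=\tau s^\top As+\tau\operatorname{tr}A+o_P(n)\ge n(\lambda_0+\varepsilon)+o_P(n)$. Thus

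$$y^\top Ry/n\ge1+\varepsilon/\lambda_0-C\sqrt\eta-o_P(1),$$

which exceeds $1$ w.h.p. if $\eta$ is small. The vector $v=Ry$ then satisfies $v^\top(R^{-1}-yy^\top/n)v<0$. So the norm in the statement exceeds $\lambda$. □

### A.2 Weighted spectral methods

In this section, $A_j$ is any nonzero positive semidefinite operator on $\mathcal H_j$ whose nonzero eigenvalues lie in a fixed compact subset of $(0,\infty)$. Choose an orthonormal eigenbasis $(\phi_{ja})_a$ of its range. Let $Y$ be the $n\times N$ matrix with entries $\phi_{ja}(X_{ij})$, and let $A$ be the diagonal matrix of the corresponding eigenvalues. Define $\tau,W,\lambda_0$ by (3), and set

$$P=I-\frac{\mathbf 1\mathbf 1^\top}n,\qquad\Gamma=\frac1nPYWY^\top P,\qquad\Delta_A^2=\sum_{j,k}\alpha_k\langle\theta_{jk},A_j\theta_{jk}\rangle .$$

Given the labels, write $Y=S+\Xi$ with $S=\mathbb E[Y\mid z]$. Row $i$ of $S$ is $s_{z_i}$, where $s_k=(\langle\phi_{ja},\theta_{jk}\rangle)_{j,a}$.

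We use the spectrum universality theorem of Brailovskaya and van Handel [2024]. Let $Z=Z_0+\sum_iZ_i$ be a self-adjoint $q\times q$ matrix, where $Z_0$ is deterministic and the $Z_i$ are independent, centered, self-adjoint and of norm at most $L$. Let

$$\sigma^2=\|\mathbb E(Z-Z_0)^2\|,\qquad\sigma_*^2=\sup_{|u|=|v|=1}\mathbb E|\langle u,(Z-Z_0)v\rangle|^2.$$

Take an independent Gaussian matrix with the same mean and covariance as $Z$. The theorem states that, with probability at least $1-qe^{-t}$, the Hausdorff distance between the two spectra is at most an absolute constant times $\sigma_*t^{1/2}+L^{1/3}\sigma^{2/3}t^{2/3}+Lt$.

**Lemma 3** (Universality). *Condition on the labels. Let $M$ and $B$ be deterministic, of sizes $n\times N$ and $n\times n$, with $\|B\|=O(1)$. Let $G$ be an independent standard Gaussian $n\times N$ matrix. Then*

$$\|M+B\Xi W^{1/2}\|=\|M+BGW^{1/2}\|+o_P(\sqrt n).$$

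*Proof.* Apply the theorem to the self-adjoint dilation, with one summand for each answer $X_{ij}$. The functions $\phi_{ja}$ are bounded by $p_0^{-1/2}$, and $m_j\le1/p_0$. Thus $L$ and $\sigma_*$ are $O(1)$, and $\sigma=O(\sqrt n)$. With $t=2\log n$, the error is $o(\sqrt n)$.

A row of $\Xi$ in class $k$ has a block diagonal covariance $V_k$, with $\|V_k-I\|=O(\delta)$. The Gaussian version of $\Xi$ is obtained by multiplying the rows of $G$ in class $k$ by $V_k^{1/2}$. It differs from $G$ by $O(K\delta\|G\|)=o_P(\sqrt n)$ in norm. □

**Proposition 1** (Weighted spectral method). *Let $\hat\Gamma$ be symmetric, with $(1-o_P(1))\Gamma\preceq\hat\Gamma\preceq(1+o_P(1))\Gamma$. Let $(\hat\lambda,\hat u)$ be its top eigenpair. If $\tau\Delta_A^2\ge(1+\varepsilon)(K-1)$, then w.h.p. $\hat\lambda\ge\lambda_0+c$ and $\operatorname{ov}(\hat u)\ge c$. If $\Delta=0$, then $\hat\lambda\le\lambda_0+o_P(1)$.*

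*Proof.* Lemmas 2 and 3 give

$$\|\Xi W^{1/2}\|\le\sqrt{n\lambda_0}+o_P(\sqrt n), \tag{5}$$

which proves the last claim.

Let $\hat\alpha_k\to\alpha_k$ be the empirical class frequencies. Since $\sum_k\alpha_ks_k=0$,

$$\operatorname{tr}(PSAS^\top P)=\frac n2\sum_{k,l}\hat\alpha_k\hat\alpha_l(s_k-s_l)^\top A(s_k-s_l)=(1+o_P(1))\,n\Delta_A^2 .$$

Also $\|S\|\le C\sqrt n\,\Delta_A$. The columns of $PS$ lie in the range of $\Pi_z$, which has dimension $K-1$ w.h.p. This range therefore contains a unit vector $u_0$ such that $s=S^\top u_0$ satisfies

$$s^\top As\ge(1-o_P(1))\,n\Delta_A^2/(K-1).$$

Moreover $|s|_\infty\le\sqrt n\,\delta$. We claim that w.h.p.

$$\|PYW^{1/2}\|\ge\sqrt{n\lambda_0}+c\sqrt n\,\Delta_A . \tag{6}$$

If $\Delta_A$ exceeds a large constant, this follows from (5) and $\|PSW^{1/2}\|\ge c\sqrt n\,\Delta_A$. Otherwise $|s|^2=O(n)$. By Lemma 3, we may replace $Y$ by $S+G$. Project on $u_0$ and on the $n-K$ directions orthogonal to all class-constant vectors. This can only decrease the norm, and it leaves one row $s+g$ and $n-K$ independent standard Gaussian rows. Lemma 2, with $\varepsilon/2$, gives (6).

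Since $\Delta_A\ge c$, inequality (6) gives the bound on $\hat\lambda$. W.h.p. $\hat\Gamma\mathbf 1=0$, so $\hat u\perp\mathbf 1$ and $\hat u^\top S=(\Pi_z\hat u)^\top S$. Hence

$$(1-o_P(1))\|PYW^{1/2}\|\le|\hat u^\top YW^{1/2}|\le|\Pi_z\hat u|\,\|S\|+\|\Xi W^{1/2}\| .$$

By (5) and (6), $|\Pi_z\hat u|\ge c$. □

**Rounding.** Suppose that $|\Pi_z\hat u|\ge c$, and let $v=\Pi_z\hat u/|\Pi_z\hat u|$. W.h.p. $|v|_\infty\le C/\sqrt n$. Clipping the entries of $\hat u$ at $\pm L/\sqrt n$ gives a vector $\tilde u$ with $\langle\tilde u,v\rangle\ge c-C/L$. This is at least $c/2$ for a large constant $L$. Draw independent signs $\hat z_i$ with means $\sqrt n\,\tilde u_i/L$. By Chebyshev's inequality, $\langle\hat z/\sqrt n,v\rangle\ge c/(2L)-o_P(1)$, so the split $\hat z$ succeeds.

### A.3 Second moment bound

For two balanced classes, we write $z_i=\pm1$ and $p_{j,\pm}=p_j(1\pm\theta_j)$. Then $\Delta^2=\sum_j\|\theta_j\|^2$, and the mixture is ordered exactly when every $\theta_j$ is monotone. Let

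$$J(\rho)=\int_0^\rho\operatorname{artanh}t\,dt=\sum_{k\ge1}\frac{\rho^{2k}}{2k(2k-1)},\qquad|\rho|\le1,$$

be the Cramér function of a uniform sign.

**Lemma 4** (Second moment). *Let the $\theta_j\in\mathcal H_j$ be random and independent, with $\sup|\theta_j|<1$, and let $(\theta_j')$ be an independent copy. Suppose that, for a fixed $\beta<1$,*

$$\sum_j\log\mathbb E\exp\big(n\rho\langle\theta_j,\theta_j'\rangle\big)\le\beta nJ(\rho)\quad\text{for all }|\rho|\le1. \tag{7}$$

*Then, on average over this prior, $\mathbb E\operatorname{ov}(\hat u)\to0$ for every method. Every test whose level tends to zero has average power tending to zero.*

*Proof.* Let $L_z=\mathbb E_\theta\prod_{i,j}(1+z_i\theta_j(X_{ij}))$ be the likelihood ratio to the null model given $z$, and let $L=\mathbb E_zL_z$. For two label vectors, put $\rho=\langle z,z'\rangle/n$. Then

$$\mathbb E_0L_zL_{z'}=\prod_j\mathbb E\prod_i\big(1+z_iz_i'\langle\theta_j,\theta_j'\rangle\big)\le e^{\beta nJ(\rho)} .$$

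For independent uniform $z,z'$, Chernoff's bound gives $\Pr(nJ(\rho)\ge t)\le2e^{-t}$. Hence $\mathbb E_0L^2\le C$, and the claim on tests follows by Cauchy–Schwarz. Since $\rho^2\le2J(\rho)$, we also get $\mathbb E[\rho^2e^{\beta nJ(\rho)}]\le C/n$.

With $M=\mathbb E_z[L_zzz^\top]/n$, we obtain

$$\mathbb E\frac{\langle\hat u,z\rangle^2}n=\mathbb E_0[\hat u^\top M\hat u]\le\big(\mathbb E_0\|M\|_F^2\big)^{1/2}=\big(\mathbb E_{z,z'}[\rho^2\,\mathbb E_0L_zL_{z'}]\big)^{1/2}\le\frac C{\sqrt n}.$$

Finally, $\Pi_z$ projects on $Pz$, and $Pz/|Pz|-z/\sqrt n\to0$ in probability. □

## B Ordinal model proofs

### B.1 Ordinal dimension

*Proof of Theorem 1.* We first check the weight identity

$$\sum_bw_b\,e^{-|\ell_a-\ell_b|}=1\quad\text{for all }a. \tag{8}$$

Let $U_a$ be the part of this sum with $b<a$. We claim that $U_a=(1-t_{a-1})/2$. This holds for $a=1$, and by induction

$$U_{a+1}=e^{-(\ell_{a+1}-\ell_a)}(U_a+w_a)=\frac{1-t_a}{1+t_a}\cdot\frac{1+t_a}2=\frac{1-t_a}2 .$$

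Symmetrically, the part with $b>a$ equals $(1-t_a)/2$. Adding $w_a$ gives (8).

By (1) and (8), $\operatorname{tr}A^2=\sum_{a,b}w_aw_b\Sigma_{ab}^2=\kappa=\operatorname{tr}A$. This proves parts 1 and 3.

The triangle inequality for the logits gives $\Sigma_{cb}\ge\Sigma_{ca}\Sigma_{ab}$. Hence

$$\langle e_a,Ae_b\rangle=\sum_cw_c\Sigma_{ac}\Sigma_{cb}\ge\Sigma_{ab}\sum_cw_c\Sigma_{ac}^2=\langle e_a,e_b\rangle .$$

Up to sign, a monotone element of $\mathcal H$ is a nonnegative combination of the $e_a$. This proves part 2.

The bounds in part 4 follow from $\tanh y\le\min(1,y)$. For equiprobable categories,

$$e^{\ell_{a+1}-\ell_a}=\frac{(a+1)(m-a)}{a(m-1-a)},$$

which gives the formula for $\kappa$. The gaps $\ell_{a+1}-\ell_a$ sum to $2\log(m-1)$. Each is at most $1/a+1/(m-1-a)$, so their cubes have a bounded sum. Since $y-y^3/3\le\tanh y\le y$, we get $\kappa=\log m+O(1)$. □

### B.2 Spectral algorithm

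**Lemma 5.** *Let the $A_j$ be as in appendix A.2, with $\langle\theta,A_j\theta\rangle\ge\|\theta\|^2$ for all monotone $\theta\in\mathcal H_j$. Then $\Delta_A^2\ge(1-O(\delta))\Delta^2$ for ordered mixtures.*

*Proof.* The function $h=p_{jk}/p_{jl}-1$ is monotone, and $\theta:=\theta_{jk}-\theta_{jl}=h(1+\theta_{jl})$. Since $\sup|\theta_{jl}|=O(\delta)$, we have $\|\theta-h\|=O(\delta)\|\theta\|$. Centering $h$ preserves its monotonicity and does not increase this distance. As $\|A_j\|=O(1)$, it follows that $\langle\theta,A_j\theta\rangle\ge(1-O(\delta))\|\theta\|^2$. Multiply by $\alpha_k\alpha_l/2$ and sum over $j,k,l$. □

*Proof of Theorem 2.* Take the operators $A_j$ of Definition 4. They are positive definite and continuous in $p_j$. By compactness, their eigenvalues lie in a fixed compact subset of $(0,\infty)$. By Theorem 1, the quantities in (3) are $\tau=\sqrt{n/\kappa_+}$ and $\lambda_0=1+1/\tau$. By Lemma 5, $\tau\Delta_A^2\ge(1+\varepsilon/3)(K-1)$ for large $n$. It remains to compare $\hat\Gamma$ with $\Gamma$.

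Let $U_j$ be the invertible matrix whose columns are the coordinates of the $e_{ja}$ in the basis $(\phi_{ja})$. Let $\Omega_j=\operatorname{diag}_a(w_{ja})$. Then $U_j^\top U_j=\Sigma_j$ and $A_j=U_j\Omega_jU_j^\top$, so

$$W_j=U_jQ_jU_j^\top,\qquad Q_j:=\big(\Sigma_j+(\tau\Omega_j)^{-1}\big)^{-1}.$$

With $H_j=(e_{ja}(X_{ij}))_{i,a}=Y_jU_j$, this gives $\Gamma=\frac1n\sum_jPH_jQ_jH_j^\top P$.

By Hoeffding's inequality and a union bound, $\max_{j,x}|\hat p_j(x)-p_j(x)|=o_P(1)$. In particular, w.h.p. no category is removed. We have $\hat H_j=PH_jD_j$, where the diagonal matrices $D_j$ tend to $I$ uniformly in $j$. The eigenvalues of $Q_j$ are bounded below, so by uniform continuity

$$(1-o_P(1))Q_j\preceq D_j\hat Q_jD_j\preceq(1+o_P(1))Q_j$$

uniformly in $j$. The same inequalities hold between $\hat\Gamma$ and $\Gamma$, and Proposition 1 applies. □

### B.3 Impossibility

**Lemma 6.** *Let $\kappa\ge1$ and $s>0$ satisfy $s^2(1-3/\kappa)\le2$. Then for $|t|\le1$,*

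$$\log\Big(1+\frac{\cosh(st)-1}\kappa\Big)\le\frac{s^2}\kappa J(t).$$

*Proof.* Both sides are even and vanish at $0$, so we compare their derivatives. With $y=st\in[0,s)$, we need

$$\sinh y\le s\operatorname{artanh}(y/s)\Big(1+\frac{\cosh y-1}\kappa\Big).$$

Let $a=\max\{0,(1-3/\kappa)/2\}\in[0,\frac12)$. Then $s^{-2}\ge a$ and $1/\kappa\ge(1-2a)/3$. The right side is therefore at least

$$\Big(\sum_{k\ge0}\frac{a^ky^{2k+1}}{2k+1}\Big)\Big(1+\frac{1-2a}3\sum_{k\ge1}\frac{y^{2k}}{(2k)!}\Big).$$

We check that the coefficient of $y^{2k+1}$ in this product is at least $1/(2k+1)!$.

- For $k=0$ and $k=1$, the coefficients are $1$ and $\frac16$.
- For $k=2$, the coefficient is $\frac1{72}+\frac a{36}+\frac{4a^2}{45}>\frac1{120}$.
- For $k\ge3$, it is at least $\frac{a^k}{2k+1}+\frac{1-2a}{3\,(2k)!}$. The second term suffices when $a\le2/7$. The first suffices when $a>2/7$, because $(2/7)^k(2k)!\ge1$. □

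*Proof of Theorem 3.* Let $\beta=n\Delta^4/\kappa_+\le1-\varepsilon$ and $\sigma_j^2=\Delta^2\kappa_j/\kappa_+=O(1/n)$. Independently for each item, draw a uniform sign and a threshold $T_j$ with law $(w_{ja}/\kappa_j)_a$. Set

$$\theta_j=\pm\sigma_je_{jT_j}.$$

For large $n$, this is an ordered mixture with weak items, the prescribed marginals and separation $\Delta^2$.

The variable $V_j=\langle e_{jT_j},e_{jT_j'}\rangle$ satisfies $|V_j|\le1$ and $\mathbb EV_j^2=1/\kappa_j$. Its positive even moments are therefore at most $1/\kappa_j$. Put $s_j=\tau\kappa_j$, so that $n\sigma_j^2=\sqrt\beta\,s_j$. Condition (2) says that $s_j^2(1-3/\kappa_j)\le2$. By Lemma 6,

$$\log\mathbb Ee^{n\rho\langle\theta_j,\theta_j'\rangle}\le\log\Big(1+\frac{\cosh(s_j\sqrt\beta\rho)-1}{\kappa_j}\Big)\le\tau^2\kappa_jJ(\sqrt\beta\rho)\le\beta\tau^2\kappa_jJ(\rho).$$

Since $\tau^2\kappa_+=n$, summing over $j$ gives (7). Lemma 4 bounds the overlap and the power on average over the prior. For each $n$, some mixture in the support is no better than this average. □

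### B.4 Low-degree barrier

*Proof of Theorem 4.* We follow the usual overlap computation [Kunisky et al., 2022]. Choose $\zeta_1,\dots,\zeta_K\in\mathbb R^{K-1}$ with $\sum_k\alpha_k\zeta_k=0$ and $\sum_k\alpha_k\zeta_k\zeta_k^\top=I$. Keep $\sigma_j$, $T_j$ and $V_j$ as above. Draw the $\xi_j$ independently and uniformly on the unit sphere of $\mathbb R^{K-1}$, and set

$$\theta_{jk}=\sigma_j\langle\xi_j,\zeta_k\rangle e_{jT_j}.$$

The marginals and the separation are the prescribed ones. Each ratio $p_{jk}/p_{jl}$ is constant on either side of $T_j$, so the mixture is ordered.

The likelihood ratio to the null model is

$$L=\sum_{\mathcal S}\mathbb E_{z,\theta}\prod_{(i,j)\in\mathcal S}\theta_{jz_i}(X_{ij}),$$

where $\mathcal S$ runs over the sets of pairs $(i,j)$. Under the null model these terms are orthogonal, and those with $|\mathcal S|>D$ are orthogonal to every statistic of degree at most $D$. By Cauchy–Schwarz, it suffices to bound $\mathbb E_0L_{\le D}^2$, where $L_{\le D}$ is the sum over $|\mathcal S|\le D$.

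Let $a_{ij}=\langle\theta_{jz_i},\theta'_{jz'_i}\rangle$, where primes denote an independent copy. The expectation of any monomial in the $a_{ij}$ is the squared norm of an expected tensor product, so it is nonnegative. With $\Lambda=\sum_{i,j}a_{ij}$, we get

$$\mathbb E_0L_{\le D}^2=\sum_{|\mathcal S|\le D}\mathbb E\prod_{(i,j)\in\mathcal S}a_{ij}\le\mathbb E\sum_{t\le D}\frac{\Lambda^t}{t!}. \tag{9}$$

We have $\Lambda=\sum_j\sigma_j^2V_j\,\xi_j^\top Z\xi_j'$, where $Z=\sum_i\zeta_{z_i}\zeta_{z_i'}^\top$. Given $Z$, the summands are independent, symmetric and bounded by $C\|Z\|_F/n$. Their total variance is

$$\sum_j\frac{\sigma_j^4}{\kappa_j}\,\frac{\|Z\|_F^2}{(K-1)^2}=\frac{\Delta^4\|Z\|_F^2}{(K-1)^2\kappa_+}\le(1-\varepsilon)\frac{\|Z\|_F^2}n .$$

Fix a small $\eta>0$. The odd conditional moments of $\Lambda$ vanish. On $\{\|Z\|_F\le\eta n\}$, the conditional mean of the sum in (9) is therefore at most

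$$\mathbb E[e^\Lambda\mid Z]\le\exp\Big((1+C\eta^2)(1-\varepsilon)\frac{\|Z\|_F^2}{2n}\Big)\le\exp\Big(\big(1-\tfrac\varepsilon2\big)\frac{\|Z\|_F^2}{2n}\Big).$$

The matrix $Z$ is a sum of $n$ independent, bounded, centered vectors with identity covariance in dimension $(K-1)^2$. For small $\eta$, Bernstein's inequality on a finite net of the sphere gives

$$\Pr(\|Z\|_F\ge y)\le Ce^{-(1-\varepsilon/4)y^2/(2n)}\quad\text{for }0\le y\le\eta n.$$

The event $\{\|Z\|_F\le\eta n\}$ thus contributes $O(1)$ to (9). Its complement has probability at most $Ce^{-cn}$. There we use $|\Lambda|\le Cn$ and $\sum_{t\le D}(Cn)^t/t!\le(eCn/D)^D=e^{o(n)}$, so it contributes $o(1)$. □

### B.5 Order of magnitude

*Proof of Theorem 5.* We use a sparse prior over scales, in the spirit of Wei et al. [2019]. Select $\ell_1$, then repeatedly select the first logit that exceeds the last selected one by at least $1$. Let $N$ be the number of selected logits. They split the logits into $N$ consecutive groups of diameter less than $1$, so

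$$\kappa\le1+N/2+(N-1)=3N/2.$$

Index the selected thresholds by $1,\dots,N$. Then $\Sigma_{ab}\le e^{-|a-b|/2}$, and the row sums of this submatrix are at most $5$.

Independently for each item, set $\theta_j=\pm\sigma\sum_{a\le N}\xi_ae_a$, with a uniform sign and independent Bernoulli variables $\xi_a$ of mean $q=N^{-1/2}$. This function is monotone. Let $V=\sum_{a,b}\xi_a\xi_b'\Sigma_{ab}\ge0$. Since $e^y-1\le30y$ on $[0,5]$, integrating over $\xi$ and then over $\xi'$ gives

$$\mathbb Ee^V\le\mathbb E\exp\Big(150q\sum_b\xi_b'\Big)\le\exp\big(Nq^2e^{150}\big)=:C_0,$$

an absolute constant. Hence $\mathbb E\cosh(tV)\le1+C_0t^2$ for $|t|\le1$.

Choose $\sigma$ so that $(n\sigma^2)^2=\min(1,n/d)/(4C_0)$. The items are weak, and the left side of (7) is at most $n\rho^2/4\le nJ(\rho)/2$. So Lemma 4 applies.

Since $\Sigma_{ab}\ge0$, we have $\|\theta_j\|^2\ge\sigma^2\sum_a\xi_a$. By the law of large numbers, $\Delta^2\ge\sigma^2d\sqrt N/2$ w.h.p. under the prior. On this event,

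$$n\Delta^4\ge\frac{\min(1,d/n)\,d\kappa}{24C_0}.$$

The mean overlap conditional on this event also tends to zero, which proves the theorem. □

## C Comparison proofs

*Proof of Theorem 6.* Take $A_j=I$ in Proposition 1. Then $\Delta_A=\Delta$ and $\operatorname{tr}A^2=\sum_j(m_j-1)$. The matrix $\Gamma$ is proportional to $\sum_jPH_j\Sigma_j^{-1}H_j^\top P$. Its empirical version is the matrix of MCA, and the two are compared as in appendix B.2. This proves the first claim.

For the converse, draw the $\theta_j$ independently and uniformly on the sphere of radius $\Delta/\sqrt d$ in $\mathcal H_j$. The inner product $V$ of two independent uniform unit vectors of $\mathbb R^{m-1}$ is symmetric, with $\mathbb EV^{2k}\le(2k-1)!!/(m-1)^k$. Thus $\mathbb Ee^{tV}\le e^{t^2/(2(m-1))}$, and the left side of (7) is at most

$$\frac{n^2\rho^2\Delta^4}{2d(m-1)}\le(1-\varepsilon)nJ(\rho).$$

By Lemma 4, the method fails on some sequence of mixtures in the support of this prior. Relabel the categories of each item so that $\theta_j$ becomes nondecreasing. The mixture is now ordered, its marginals are still uniform, and its separation is unchanged. The overlap of an order-blind method keeps the same law. □

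*Proof of Theorem 7.* *Success.* If $\theta=\sum_ac_ae_a$ with $c_a\ge0$, then $\langle f,\theta\rangle\ge r\sum_ac_a\ge r\|\theta\|$. So $A_j\theta=r^{-2}\langle f,\theta\rangle f$ satisfies the hypothesis of Lemma 5, and $\operatorname{tr}A^2=d/r^4$. Here $Y=(f(X_{ij}))$ and $W$ is scalar. Proposition 1 gives the claim.

*Failure.* Choose $a$ with $\langle f,e_a\rangle=r$, and take $\theta_j=\Delta e_a/\sqrt d$ for all $j$. Then $S=z\mu^\top$ with $|\mu|^2=r^2\Delta^2$, so $n|\mu|^2\le\sqrt{(1-\varepsilon)nd}$. Let $B=I+tzz^\top/n$ for a small fixed $t>0$. We show that

$$\|PY\|\ge\sqrt n+\sqrt d-o_P(\sqrt n),\qquad\|BY\|\le\sqrt n+\sqrt d+o_P(\sqrt n). \tag{10}$$

By Lemma 3, we may replace $Y$ by $S+G$. Projecting orthogonally to $\mathbf 1$ and $z$ leaves an $(n-2)\times d$ standard Gaussian matrix. The Marchenko–Pastur law then gives the first bound.

For the second, take an orthonormal basis that starts with $z/\sqrt n$. The first row of $B(S+G)$ is $y=(1+t)(\sqrt n\,\mu+g)$. The other rows form an independent standard Gaussian matrix $G_1$. If $t$ is small, then $|y|^2\le d+\sqrt{nd}$ w.h.p. The norm is the maximum of $u_1\langle y,v\rangle+u^\top G_1v$ over $|v|=1$ and $u_1^2+|u|^2=1$. Apply Lemma 1 given $y$, with the roles of $u$ and $v$ exchanged, and write $s=|u|$. The conditional mean of the norm is at most

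$$\max_{0\le s\le1}\Big(\sqrt{d+(1-s^2)\sqrt{nd}}+s\sqrt n\Big)+o(\sqrt n)\le\sqrt d+\sqrt n\max_{0\le s\le1}\Big(\frac{1-s^2}2+s\Big)+o(\sqrt n).$$

The last maximum equals $1$. Gaussian concentration completes the proof of (10).

The output of PCA satisfies $\|PY\|=|\hat u^\top Y|\le|B^{-1}\hat u|\,\|BY\|$. By (10), $|B^{-1}\hat u|\ge1-o_P(1)$. On the other hand,

$$|B^{-1}\hat u|^2=1-\big(1-(1+t)^{-2}\big)\frac{\langle\hat u,z\rangle^2}n .$$

Hence $\langle\hat u,z\rangle^2/n\to0$ in probability, and PCA fails.

*Values of $r$.* For integer scores and equiprobable categories, $\langle f,e_a\rangle^2=3a(m-a)/(m^2-1)$. Its minimum is $3/(m+1)$.

For a general marginal, apply (8) to the points $\ell_a/2$. This gives positive weights $w'_a$ with $\Sigma w'=\mathbf 1$ and total $\kappa'=1+\sum_a\tanh\frac{\ell_{a+1}-\ell_a}4$. The increasing function $f^*=\sum_aw'_ae_a$ satisfies $\langle f^*,e_a\rangle=1$ and $\|f^*\|^2=\kappa'$. For any unit scores $f$,

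$$r\kappa'\le\langle f,f^*\rangle\le\sqrt{\kappa'},$$

with equality for $f=f^*/\sqrt{\kappa'}$. So the smallest value of $r^{-2}$ is $\kappa'$. □

*Proof of Theorem 8.* For $1\le a\le m_j-1$, let $h_{ja}\in\mathcal H_j$ be the unit Helmert contrast proportional to

$$\frac{\mathbb 1\{x=a+1\}}{p_j(a+1)}-\frac{\mathbb 1\{x\le a\}}{F_{ja}} .$$

For $b>a$, the function $h_{jb}$ is constant on the support of $h_{ja}$, so these contrasts are orthonormal. In appendices B.3 and B.4, replace $e_{jT_j}$ by $h_{jT_j}$, with $T_j$ uniform. Then $|V_j|\le1$ and $\mathbb EV_j^2=1/(m_j-1)$, and the bounds use no other property of $V_j$. Each difference $p_{jk}-p_{jl}$ is a multiple of $p_jh_{jT_j}$, which changes sign once. The two laws are therefore stochastically ordered. □
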